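# Strong Convergence of Subgradients along Generic Lines, and Its Failure along Planes

Claude

*Autonomous unpublished manuscript*

Let a continuous convex function on a Hilbert space and a direction be given. It is shown that on a generic line with this direction (generic in the sense of Baire category) the subgradients have one-sided limits in norm at every point. Moreover, the function is Fréchet differentiable wherever its restriction to the line is differentiable. As a consequence, every point of a generic line has a farthest point in a given nonempty closed bounded set.

The point of convergence cannot be prescribed, and lines cannot be replaced by planes: a continuous convex function on $\ell_2$ may fail to be Fréchet differentiable at almost every point of every plane parallel to a given one. In $\ell_p$, $1<p<\infty$, the underlying compactness property holds along generic translates of $d$-dimensional subspaces exactly when $d<2(p-1)$, except that the pair $(d,p)=(1,3/2)$ is left undecided. Along generic continuous images of cubes it holds in every Asplund space.

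**Keywords:** Subgradients, directional convergence, Fréchet derivative, antidistance function, asymptotic smoothness.

**2020 Mathematics Subject Classification:** 49J52, 46G05, 41A65.

## 1. Introduction

Bounded sequences of subgradients always have weak\* cluster points, but existence proofs usually need limits in norm. The behaviour of gradients of a convex function along a ray was the subject of a question of Giannessi [8]. They need not converge even in finite dimensions, see [14]. In infinite dimensions there is a second obstacle, the lack of compactness. Zagrodny obtained weak convergence along suitable directions in [16] and discussed open questions on strong convergence in [17]. In [18] he obtained strong cluster points along certain arcs for the antidistance function $\Delta_S$. There it is assumed that the second derivative of the conjugate $\Delta_S^*$ exists and has closed range and finite dimensional kernel. The aim of this paper is to find out what is true without second order assumptions.

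The known general results allow exceptional points on every curve. By Asplund's theorem [1], a continuous convex function on a Hilbert space is Fréchet differentiable on a residual set. This set can be Aronszajn null, see [11]. The theory of $\Gamma_n$-null sets [10] concerns almost all points of typical $C^1$ curves and surfaces. A statement on all points of a generic translate of a finite dimensional set occurs in [4], but it bounds dimensions and does not concern norm convergence.

It is proved here that in a Hilbert space a generic straight line with a given direction contains no exceptional point. At each of its points the subgradients converge strongly from either side, and differentiability along the line implies Fréchet differentiability, see Theorem 4.1. For a Lipschitz convex function, the subgradients even have finite quadratic variation on a dense set of translates of a given segment, see Proposition 4.2. The theorems of Edelstein [6] and Stechkin [15] on farthest and nearest points are thereby extended, in Hilbert space, from generic points to whole lines, see Theorem 6.1.

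The result depends on a relation between the dimension and the geometry of the space. If the norm is asymptotically smooth of power type $p$, then subgradients have strong cluster points along generic translates of a $d$-dimensional subspace whenever
$$d<2(p-1),$$
see Theorem 3.3. In $\ell_p$ this condition is also necessary, apart from the undecided pair $(d,p)=(1,3/2)$, see Theorem 5.2. So the theorem on lines holds in $\ell_p$ for $p>3/2$ and fails for $1<p<3/2$. Planes in Hilbert space are a critical case, and for them the conclusion can fail almost everywhere on every translate.

Two further results complete the picture. Theorem 6.3 gives an antidistance function and a point at which the subgradients have no strong cluster point along any direction. Theorem 7.1 shows that the restriction on the dimension disappears, in all Asplund spaces, when the surfaces are allowed to bend.

The idea of comparing the gain in an integral with the asymptotic smoothness of the norm is taken from [10]. Nondifferentiability produced by many small pieces pointing in new directions is familiar from [11]. The main new ingredients are the estimate of Lemma 3.2 and, for the critical case, the recursion in Lemma 5.1.

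## 2. Preliminaries

Throughout, $X$ is a real Banach space and $\mathbb H$ is a real Hilbert space. Open and closed balls, in $X$ or in $X^*$, are denoted by $\mathbb B(x,r)$ and $\mathbb B[x,r]$. A property holds for *generic* $x$ if it holds on a residual set. We write $a_+:=\max\{a,0\}$.

Let $U\subset X$ be open and convex, and let $f:U\to\mathbb R$ be continuous and convex. For $\delta\ge0$ put
$$\partial_\delta f(x):=\{x^*\in X^*\mid \forall y\in U,\ f(y)\ge f(x)+\langle x^*,y-x\rangle-\delta\},\qquad \partial f:=\partial_0f .$$
The following standard properties are used freely, see [13].

- The function $f$ is locally Lipschitz.
- The mapping $\partial f$ is monotone, locally bounded and norm-to-weak\* upper semicontinuous, with nonempty weak\* compact convex values.
- The one-sided derivative $f'(x;u)=\max\{\langle x^*,u\rangle\mid x^*\in\partial f(x)\}$ is upper semicontinuous in $x$.
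- (Brøndsted–Rockafellar) If $U=X$ and $x^*\in\partial_\delta f(x)$, then there are $y$ and $y^*\in\partial f(y)$ with $\|y-x\|\le\sqrt\delta$ and $\|y^*-x^*\|\le\sqrt\delta$.

**Definition 2.1.** A point $z\in U$ is *regular* for $f$ if every sequence $y_i^*\in\partial f(y_i)$ with $y_i\to z$ has a norm convergent subsequence.

Fréchet differentiability at $z$ is equivalent to single-valuedness and norm upper semicontinuity of $\partial f$ at $z$. Hence $f$ is Fréchet differentiable at $z$ if and only if $z$ is regular and $\partial f(z)$ is a singleton.

For $U=X$ and $\varepsilon>0$, let $N_\varepsilon(f)$ be the set of those $z$ for which no set $\partial f(\mathbb B(z,\delta))$, $\delta>0$, can be covered by finitely many closed balls of radius $\varepsilon$.

**Fact 2.2.** *The sets $N_\varepsilon(f)$ are closed, and their union is the set of points which are not regular.*

*Proof.* Closedness is immediate. If $z\in N_\varepsilon(f)$, we can choose successively $y_i^*\in\partial f(\mathbb B(z,1/i))$ with mutual distances greater than $\varepsilon$. If $z$ belongs to no $N_\varepsilon(f)$, then every sequence as in Definition 2.1 is totally bounded. □

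**Fact 2.3.** *There are countably many Lipschitz convex functions on $X$ such that, near each point of $U$, the function $f$ coincides with one of them.*

*Proof.* Put $f_k(x):=\inf_{y\in U}\{f(y)+k\|x-y\|\}$ for $k\in\mathbb N$. If $f$ is $k$-Lipschitz on an open ball, then its subgradients there have norm at most $k$. So $f_k=f$ on that ball, and $f_k$ is finite, convex and $k$-Lipschitz on $X$. □

Subdifferentials are local, and countable intersections of residual sets are residual. Thus Fact 2.3 reduces Theorems 3.3, 4.1 and 7.1 to Lipschitz functions on $X$.

The next fact follows from the compactness of closed bounded sets in finite dimensions and from the Hahn–Banach theorem.

**Fact 2.4.** *Let $Y\subset X$ be a closed subspace of finite codimension, let $z^*\in X^*$, and let $Q\subset X^*$ be bounded. If $\|(y^*-z^*)|_Y\|\le\varepsilon/2$ for all $y^*\in Q$, then $Q$ is covered by finitely many closed balls of radius $\varepsilon$.*

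*Proof.* The norm of the restriction equals the distance from $y^*$ to the finite dimensional affine space $z^*+Y^\perp$. A bounded part of that space has a finite $\varepsilon/2$-net. □

Let $1<p<\infty$. We say that $X$ satisfies $(S_p)$ if there is $c>0$ such that for every $y\in X$ and $s>0$ there is a closed subspace $Y$ of finite codimension with
$$\|y+v\|^p\le\|y\|^p+cs^p\qquad\text{for all }v\in Y,\ \|v\|\le s. \tag{1}$$
This is a form of asymptotic uniform smoothness of power type $p$, see [9]. A Hilbert space satisfies $(S_2)$, with $Y=y^\perp$. The space $\ell_p$ satisfies $(S_p)$, and $c_0$ satisfies $(S_p)$ for all $p$; in both cases $Y$ is a tail subspace. A uniformly smooth space of power type $p$ satisfies $(S_p)$, with $Y$ the kernel of a functional norming $y$. In particular, $L_p$ satisfies $(S_{\min\{p,2\}})$.

## 3. Compactness of subgradients along affine subspaces

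Let $E\subset X$ be a subspace of finite dimension $d\ge1$. Equip it with an inner product $(\cdot,\cdot)$, the associated norm $|\cdot|$ and Lebesgue measure. The ball $D_r:=\{e\in E\mid |e|\le r\}$ has measure $\omega_dr^d$. For $x^*\in X^*$ define $e(x^*)\in E$ by $(e(x^*),h)=\langle x^*,h\rangle$ for all $h\in E$.

Let $f:X\to\mathbb R$ be convex and $L$-Lipschitz, $L>0$. We regularize it along $E$ only:
$$g(x):=\inf_{e\in E}\{f(x+e)+\tfrac12|e|^2\}. \tag{2}$$
The function $g$ is finite, convex and $L$-Lipschitz. It retains all subgradients of $f$, at points shifted along $E$.

**Lemma 3.1.** *For $x\in X$ and $h\in E$,*
$$g(x+h)+g(x-h)-2g(x)\le|h|^2. \tag{3}$$
*Moreover,*
$$y^*\in\partial f(y)\ \Longrightarrow\ y^*\in\partial g(y+e(y^*)). \tag{4}$$

*Proof.* Adding the two inequalities $g(x\pm h)\le f(x+e)+\frac12|e\mp h|^2$ and taking the infimum over $e$ gives (3).

Let $y^*\in\partial f(y)$ and $a:=e(y^*)$. For all $x\in X$ and $e\in E$,
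$$\begin{aligned}f(x+e)+\tfrac12|e|^2&\ge f(y)+\langle y^*,x-y\rangle-\tfrac12|a|^2\\&=f(y)+\tfrac12|a|^2+\langle y^*,x-y-a\rangle\\&\ge g(y+a)+\langle y^*,x-y-a\rangle .\end{aligned}$$
This proves (4). □

For $m\in\mathbb N$ consider the Lipschitz convex function
$$I_m(x):=\int_{D_{m+1}}g(x+e)\,de .$$
The next lemma shows that this average detects a single bad point of $x+D_m$.

**Lemma 3.2.** *Let $z\in x+D_m$, $z_1^*,z_2^*\in\partial_\delta g(z)$, $v\in X$ and $r\in\,]0,1]$. Then*
$$I_m(x+v)+I_m(x-v)-2I_m(x)\ge\omega_dr^d\big(\langle z_1^*-z_2^*,v\rangle-2\delta-r^2\big). \tag{5}$$
*In particular, if $\langle z_1^*-z_2^*,u\rangle\ge\theta>0$, $s>0$ and $\delta\le\theta s/4\le1$, then*
$$I_m(x+su)+I_m(x-su)-2I_m(x)\ge\omega_d(\theta s/4)^{1+d/2}. \tag{6}$$

*Proof.* Second differences of $g$ are nonnegative. So the left side of (5) is at least
$$\int_{D_r}\big(g(z+e+v)+g(z+e-v)-2g(z+e)\big)\,de .$$
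We have
$$g(z+e+v)+g(z+e-v)\ge2g(z)+\langle z_1^*+z_2^*,e\rangle+\langle z_1^*-z_2^*,v\rangle-2\delta,$$
and the term linear in $e$ has integral zero. By the symmetry of $D_r$ and (3),
$$\int_{D_r}2g(z+e)\,de\le\omega_dr^d\big(2g(z)+r^2\big).$$
This gives (5). For (6) take $v=su$ and $r^2=\theta s/4$. □

**Theorem 3.3.** *Let $X$ satisfy $(S_p)$ and let $E\subset X$ be a subspace of dimension $d$, where $1\le d<2(p-1)$. Let $f$ be continuous and convex on an open convex set $U\subset X$. Then, for generic $x\in X$, every point of $(x+E)\cap U$ is regular for $f$.*

*Proof.* We may assume that $f$ is $L$-Lipschitz on $X$. It suffices to prove the assertion for $g$. Indeed, let $y_i\to z\in x+E$ and $y_i^*\in\partial f(y_i)$. Along a subsequence the points $y_i+e(y_i^*)$ converge to a point of $x+E$, and (4) applies.

By Fact 2.2 it is enough to show that each closed set $N_\varepsilon(g)+D_m$ has empty interior. Suppose that it contains $\mathbb B[x_0,R]$. Fix $s\in\,]0,8/\varepsilon]$, and let $n$ be the integer part of $R^p/(cs^p)$. We construct $x_1,\dots,x_n$ such that
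$$\|x_j-x_0\|^p\le cjs^p,\qquad I_m(x_j)\ge I_m(x_0)+\tfrac12\,j\,\omega_d(\varepsilon s/8)^{1+d/2}. \tag{7}$$

Let $x_j$ satisfy (7), with $j<n$. Then $x_j\in\mathbb B[x_0,R]$, so there is $z\in(x_j+D_m)\cap N_\varepsilon(g)$. Take $Y$ from (1) for $y=x_j-x_0$, and put
$$Q:=\partial g\big(\mathbb B(z,\varepsilon s/(16L))\big).$$
Since $g$ is $L$-Lipschitz, $Q\subset\partial_{\varepsilon s/8}\,g(z)$. By Fact 2.4 there are $z_1^*,z_2^*\in Q$ and $u\in Y$, $\|u\|\le1$, with $\langle z_1^*-z_2^*,u\rangle\ge\varepsilon/2$. By (1) and (6), one of the points $x_j\pm su$ can be taken as $x_{j+1}$.

As $s\downarrow0$, the lower bound for $I_m(x_n)-I_m(x_0)$ in (7) is of order $s^{1+d/2-p}$, which tends to infinity. This is impossible, because $I_m$ is bounded on $\mathbb B[x_0,R]$. □

## 4. Strong convergence of subgradients along lines

For lines, compactness can be improved to convergence.

**Theorem 4.1.** *Let $X$ be a Hilbert space or, more generally, let $X$ satisfy $(S_p)$ for some $p>3/2$. Let $f$ be continuous and convex on an open convex set $U\subset X$, and let $w\ne0$. Then, for generic $x\in X$, the following statements hold at every point $z\in(x+\mathbb Rw)\cap U$:*

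(i) *if $y_i\to z$, $y_i^*\in\partial f(y_i)$ and the numbers $\langle y_i^*,w\rangle$ converge, then $y_i^*$ converges in norm;*

(ii) *there are $z_+^*,z_-^*\in X^*$ such that*
$$\lim_{t\downarrow0}\ \sup\{\|y^*-z_\pm^*\|\mid y^*\in\partial f(z\pm tw)\}=0,$$
*and $\partial f(z)$ is the segment $[z_-^*,z_+^*]$;*

(iii) *if $t\mapsto f(z+tw)$ is differentiable at $0$, then $f$ is Fréchet differentiable at $z$.*

*In particular, $f$ is Fréchet differentiable at all but countably many points of $(x+\mathbb Rw)\cap U$.*

*Proof.* (i) Assume that $f$ is Lipschitz on $X$. Use the notation of Section 3 with $E=\mathbb Rw$ and $|w|=1$, so that $e(y^*)=\langle y^*,w\rangle w$. By (4), it suffices to show that $g$ is Fréchet differentiable at all points of $x+E$ for generic $x$. Theorem 3.3 gives regularity, and it remains to obtain single-valuedness. Put
$$M_\varepsilon:=\{z\mid\operatorname{diam}\partial g(z)>\varepsilon\}.$$
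We show that each set $M_\varepsilon+D_m$ is nowhere dense.

Let $O$ be open and nonempty. Choose $x_0\in O$ such that all points of $x_0+E$ are regular for $g$. Since $D_m$ is compact, there is an open set $O'$ with $x_0\in O'\subset O$ such that $\partial g(O'+D_m)$ is covered by finitely many balls of radius $\varepsilon/8$. For each ordered pair of centres at distance greater than $\varepsilon/2$, choose a unit vector on which their difference exceeds $\varepsilon/2$. Call these vectors $u_1,\dots,u_l$. Every point of $M_\varepsilon\cap(O'+D_m)$ then belongs to one of the closed sets
$$C_j:=\{z\mid g'(z;u_j)+g'(z;-u_j)\ge\varepsilon/4\}.$$

If $x\in C_j+D_m$, then (6) gives
$$I_m(x+su_j)+I_m(x-su_j)-2I_m(x)\ge2(\varepsilon s/16)^{3/2}$$
for all small $s>0$. However, the second differences of a convex function of one variable are $O(s^2)$ at almost every point. So the closed set $C_j+D_m$ is null on each line parallel to $u_j$, and it is nowhere dense. Thus $O'\setminus\bigcup_j(C_j+D_m)$ is a nonempty open set disjoint from $M_\varepsilon+D_m$.

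(ii) Let $t_i\downarrow0$ and $y_i^*\in\partial f(z\pm t_iw)$. Convexity on the line gives $\langle y_i^*,w\rangle\to\pm f'(z;\pm w)$. By (i) the sequence $y_i^*$ converges in norm. Interlacing two such sequences shows that the limit $z_\pm^*\in\partial f(z)$ does not depend on the choices made.

Applied to alternating sequences in $\partial f(z)$, statement (i) shows that $z^*\mapsto\langle z^*,w\rangle$ is injective on $\partial f(z)$. Its range is $[-f'(z;-w),f'(z;w)]$, which is already the image of $[z_-^*,z_+^*]$. Hence $\partial f(z)=[z_-^*,z_+^*]$.

(iii) Here $f'(z;w)=-f'(z;-w)$, so $\partial f(z)$ is a singleton by the injectivity just proved. The point $z$ is regular by (i). □

In Hilbert space there is a quantitative version on a dense set of lines.

**Proposition 4.2.** *Let $f:\mathbb H\to\mathbb R$ be convex and $L$-Lipschitz, let $\|w\|=1$ and let $b>0$. For each $x$ in a dense subset of $\mathbb H$ there is $C$ such that*
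$$\|z_1^*-z_2^*\|^2\le C\big(|t_1-t_2|+|\langle z_1^*-z_2^*,w\rangle|\big)$$
*whenever $t_1,t_2\in[-b,b]$ and $z_j^*\in\partial f(x+t_jw)$. Hence every selection of $t\mapsto\partial f(x+tw)$ has finite quadratic variation on $[-b,b]$.*

*Proof.* Take $m\ge b+L$. A continuous convex function on a Hilbert space has a dense set of Lipschitz smooth points, that is, points where its first order remainder is $O(\|v\|^2)$, see [7]. Let $x$ be such a point for $I_m$. As $I_m$ is also Lipschitz, the left side of (5) is at most $C_0\|v\|^2$ for all $v$.

By (4), $z_j^*\in\partial g(z_j)$, where $z_j:=x+(t_j+\langle z_j^*,w\rangle)w$. Write $z_2=z_1+hw$. By (3),
$$g(z_1)\le2g(z_2)-g(z_2+hw)+h^2\le g(z_2)+\langle z_2^*,z_1-z_2\rangle+h^2 ,$$
so $z_2^*\in\partial_{h^2}g(z_1)$.

Let $\theta:=\|z_1^*-z_2^*\|>0$. If $|h|<r\le1$, then (5) gives $2r(\theta s-3r^2)\le C_0s^2$ for all $s>0$. Taking $s=4r^2/\theta$ and letting $r\downarrow|h|$, we get $\theta^2\le8C_0|h|$. If $|h|\ge1$, then $\theta^2\le4L^2|h|$. This proves the inequality. The last assertion follows because the $w$-component of a selection is bounded and monotone. □

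Parallel lines may be replaced by open rays with a common origin.

**Corollary 4.3.** *Let $X$ and $f$ be as in Theorem 4.1, and let $x_0\in U$. For generic $w\in X$, statements* (i)–(iii) *hold at all points $z=x_0+tw\in U$ with $t>0$.*

*Proof.* The space $\mathbb R\oplus_pX$ satisfies $(S_p)$. The function $\tilde f(\sigma,w):=\sigma f(x_0+w/\sigma)$ is continuous and convex on the open convex set where $\sigma>0$ and $y:=x_0+w/\sigma\in U$. If $y^*\in\partial f(y)$, then
$$\big(f(y)-\langle y^*,y-x_0\rangle,\ y^*\big)\in\partial\tilde f(\sigma,w).$$
Therefore (i) for $\tilde f$ at $(1/t,w)$, with direction $(1,0)$, implies (i) for $f$ at $x_0+tw$, with direction $w$.

By Theorem 4.1, the lines parallel to $(1,0)$ on which (i) holds for $\tilde f$ fill a residual set $\mathbb R\times W$. Then $W$ is residual by the Kuratowski–Ulam theorem, see [12, Chapter 15]. Statements (ii) and (iii) follow from (i) as before. □

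The origin of the ray cannot be included, see Theorem 6.3.

## 5. Sharpness of the bound on the dimension

In this section we assume that
$$1<p\le1+d/2,\qquad(d,p)\ne(1,3/2). \tag{8}$$
The coordinates of $x\in\ell_p$ are denoted by $x_n$, and the unit vectors by $e_n$.

The counterexample is a paraboloid on $\mathbb R^d$, raised to a level $\lambda(x)$, on which a cap is placed for each coordinate $x_n$. The level must rise fast enough to keep the total measure of the visible caps small. At the same time it must remain finite and convex.

**Lemma 5.1.** *Assume* (8) *and let $\eta>0$. There are convex functions $0=\lambda_0\le\lambda_1\le\dots$ on $\ell_p$, with $\lambda_n$ depending only on $x_1,\dots,x_n$, such that $\lambda:=\lim_n\lambda_n$ is bounded on bounded sets. Moreover, with*
$$h_n(x):=\lambda_{n-1}(x)+|x_n|,$$
*one has*
$$\sum_{n=1}^\infty\big(h_n(x)-\lambda(x)\big)_+^{d/2}\le\eta\qquad\text{for all }x\in\ell_p. \tag{9}$$
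*For $d=p=2$ one can take $\lambda(x)\le\|x\|^2/(2\eta)$.*

*Proof.* Let first $d\ge2$, and put $a:=d/2\ge1$. Define recursively
$$\lambda_n(x):=\min\Big\{\mu\ge\lambda_{n-1}(x)\ \Big|\ \sum_{j\le n}(h_j(x)-\mu)_+^a\le\eta\Big\}. \tag{10}$$
The function $r\mapsto r_+^a$ is convex and nondecreasing. Hence, by induction, the two conditions in (10) describe a convex set of pairs $(x,\mu)$. This set is the epigraph of $\lambda_n$, so $\lambda_n$ is convex.

Fix $x$ and put $V_n(\mu):=\sum_{j\le n}(h_j-\mu)_+^{a+1}$. Then
$$V_n(\lambda_{n-1})=V_{n-1}(\lambda_{n-1})+|x_n|^{a+1}.$$
By the minimality in (10), $V_n'(\mu)\le-(a+1)\eta$ for $\mu\in\,]\lambda_{n-1},\lambda_n[$. Consequently
$$V_n(\lambda_n)+(a+1)\eta(\lambda_n-\lambda_{n-1})\le V_{n-1}(\lambda_{n-1})+|x_n|^{a+1}.$$
Summing these inequalities and using $p\le a+1$, we obtain
$$(a+1)\eta\,\lambda_n(x)\le\sum_j|x_j|^{a+1}\le\|x\|^{a+1}.$$
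This gives the bound on $\lambda$. Inequality (9) follows from (10), since $\lambda\ge\lambda_n$ for every $n$.

Now let $d=1$, so that $p<3/2$. Put $\lambda_n(x):=A\sum_{j\le n}|x_j|^p$ with $A\ge1$, and $T_n:=\sum_{j\ge n}|x_j|^p$. The $n$-th term of (9) vanishes unless $|x_n|>AT_n$. In that case $|x_n|>|x_n|^p$, so $T_n<|x_n|<1$. The term is then at most
$$|x_n|^{1/2}\le|x_n|^p(AT_n)^{1/2-p}\le A^{1/2-p}\int_{T_{n+1}}^{T_n}r^{1/2-p}\,dr .$$
The sum is therefore at most $A^{1/2-p}/(3/2-p)$, which is less than $\eta$ for large $A$. □

**Theorem 5.2.** *Assume* (8). *There is a continuous convex function $F$ on $\mathbb R^d\times\ell_p$ such that:*

(i) *for every $x\in\ell_p$ and almost every $t\in\mathbb R^d$, the point $(t,x)$ is not regular for $F$; in particular, $F$ is not Fréchet differentiable there;*

(ii) *for generic $x\in\ell_p$ and every nonempty open set $D\subset\mathbb R^d$, no selection of $\partial F$ on $D\times\{x\}$ has relatively norm compact range.*

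*Proof.* (i) Let $\{\tau_n\}$ be dense in $\mathbb R^d$. For $\eta>0$ take the functions of Lemma 5.1 and put
$$f_\eta(t,x):=\sup_n\big\{|t|^2-|t-\tau_n|^2+h_n(x)\big\}.$$
The expression $|t|^2-|t-\tau_n|^2$ is affine in $t$. So $f_\eta$ is convex, and it is bounded on bounded sets. Since $h_n(x)\to\lambda(x)$, we have
$$f_\eta(t,x)\ge|t|^2+\lambda(x). \tag{11}$$
Equality holds unless $t$ lies in one of the balls with centre $\tau_n$ and radius $(h_n(x)-\lambda(x))_+^{1/2}$. By (9), these balls have total measure at most $\omega_d\eta$.

Suppose that equality holds in (11), and choose $n_k\to\infty$ with $\tau_{n_k}\to t$. Since $\lambda_{n-1}$ does not depend on $x_n$, for every $s>0$ we get
$$\liminf_kf_\eta(t,x+se_{n_k})\ge f_\eta(t,x)+s .$$

Let $F:=\sum_ic_if_{1/i}$, where the numbers $c_i>0$ are so small that the series converges uniformly on bounded sets. The function $F-c_if_{1/i}$ is weakly lower semicontinuous, and $e_n\to0$ weakly. Hence for every $x$, and every $t$ outside a set of measure at most $\omega_d/i$, there is a sequence $n_k\to\infty$ such that
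$$\forall s>0,\qquad\liminf_kF(t,x+se_{n_k})\ge F(t,x)+c_is . \tag{12}$$

For given $s$ and large $k$, every subgradient at $(t,x+se_{n_k})$ exceeds $c_i/2$ on the vector $e_{n_k}$. On the other hand, $e_n\to0$ uniformly on norm compact subsets of the dual. Letting $s\downarrow0$ and $k\to\infty$, we see that $(t,x)$ is not regular. As $i$ is arbitrary, (i) follows.

(ii) It suffices to treat each $D$ from a countable base. Choose $i$ such that $\omega_d/i$ is less than the measure of $D$. The sets
$$O_N:=\{x\mid\exists n>N,\ t\in D,\ s>0:\ F(t,x)-F(t,x-se_n)>c_is/2\}$$
are open, and they are dense by (12). Let $x\in\bigcap_NO_N$. For infinitely many $n$ there is a point of $D\times\{x\}$ at which all subgradients exceed $c_i/2$ on $e_n$. This excludes relative compactness. □

The space $\mathbb R^d\times\ell_p$ is isomorphic to $\ell_p$, and any two $d$-dimensional subspaces are related by an automorphism. So Theorems 3.3 and 5.2 give the following characterization.

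**Corollary 5.3.** *Let $1<p<\infty$ and let $E\subset\ell_p$ be a subspace of finite dimension $d\ge1$, with $(d,p)\ne(1,3/2)$. The following statements are equivalent:*

(i) *for every continuous convex function on $\ell_p$, all points of a generic translate of $E$ are regular;*

(ii) *for every continuous convex function on $\ell_p$, the regular points have positive measure in some translate of $E$;*

(iii) $d<2(p-1)$.

Composing $F$ with a projection carries Theorem 5.2(i) over to every space with a complemented copy of $\ell_p$. Thus the conclusion of Theorem 3.3 fails for planes in every infinite dimensional Hilbert space. In $L_p[0,1]$ the conclusion of Theorem 4.1 holds for $3/2<p<\infty$ and fails for $1<p<3/2$.

The case of lines in $\ell_{3/2}$ is not decided here. For $d=1$ the constraint in (10) is no longer convex.

## 6. Subgradients of the antidistance function

For a nonempty closed set $S\subset\mathbb H$ put $d_S(x):=\inf_{s\in S}\|x-s\|$. If $S$ is bounded, put also $\Delta_S(x):=\sup_{s\in S}\|x-s\|$. The sets of nearest and of farthest points are denoted by $P_S(x)$ and $Q_S(x)$. Following Asplund [2], we use the continuous convex functions
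$$\begin{aligned}\tfrac12\Delta_S^2(x)-\tfrac12\|x\|^2&=\sup_{s\in S}\{\langle-s,x\rangle+\tfrac12\|s\|^2\},\\ \tfrac12\|x\|^2-\tfrac12d_S^2(x)&=\sup_{s\in S}\{\langle s,x\rangle-\tfrac12\|s\|^2\}.\end{aligned} \tag{13}$$

**Theorem 6.1.** *Let $S\subset\mathbb H$ be nonempty, closed and bounded, and let $w\ne0$. For generic $x\in\mathbb H$ the following statements hold:*

(i) *for every $z\in x+\mathbb Rw$, each sequence $s_i\in S$ with $\|z-s_i\|\to\Delta_S(z)$ has a convergent subsequence;*

(ii) *for every $t$, the set $Q_S(x+tw)$ has one or two elements, and it has two for at most countably many $t$;*

(iii) *the mapping $t\mapsto Q_S(x+tw)$ has one-sided limits in norm at every $t$.*

*The same holds for $d_S$ and $P_S$, with $S$ any nonempty closed set.*

*Proof.* Apply Theorem 4.1 to the first function in (13), denoted by $f$. A sequence as in (i) satisfies $-s_i\in\partial_{\delta_i}f(z)$ with $\delta_i\to0$. The Brøndsted–Rockafellar theorem and the regularity of $z$ give (i). In particular, $Q_S(z)\ne\emptyset$.

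The set $-Q_S(z)$ lies in the segment $\partial f(z)$ and on a sphere, so it has at most two elements. It is a singleton wherever $f$ is differentiable. This proves (ii), and (iii) follows from Theorem 4.1(ii). For nearest points use the second function in (13). □

In particular, the metric projection onto a Chebyshev set in a Hilbert space is continuous at every point of a generic line with a given direction. This applies to the nonconvex Chebyshev sets constructed in [3].

Duda [5] showed that nearest and farthest points need not exist almost everywhere. Lemma 5.1 gives sets for which they are missing on every plane of an open family of parallel planes.

**Proposition 6.2.** *Let $\mathbb H=\mathbb R^2\times\ell_2$ and $\eta\in\,]0,1[$. There are $r>0$ and a nonempty closed bounded set $S\subset\mathbb H$ with the following property. For every $x\in\ell_2$ with $\|x\|\le r$, one has $Q_S(t,x)=\emptyset$ for all $t$ in the unit disc outside a set of area at most $\pi\eta$. There is also such a set with $P_S$ in place of $Q_S$.*

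*Proof.* Use Lemma 5.1 with $d=p=2$. Put $r:=\eta/32$ and $\mu_n(x):=\lambda_n(4x)$. Then $\mu_n(0)=0$ and $0\le\mu_n\le r$ on $\mathbb B[0,2r]$. Let $\{\tau_n\}$ be dense in the closed unit disc.

For $n\ge1$, $y\in\mathbb R^{n-1}$ with $\|y\|\le r$, and $y^*\in\partial\mu_{n-1}(y)\subset\mathbb R^{n-1}$, put
$$u:=(2\tau_n,y^*),\qquad b:=\mu_{n-1}(y)-\langle y^*,y\rangle-|\tau_n|^2 .$$
We have $\|y^*\|\le1$, $\|u\|^2\le5$ and $b\in[-2,0]$. For farthest points, let $S$ consist of all the vectors
$$-(u+\rho e_n),\qquad\rho:=(10+2b-\|u\|^2)^{1/2}.$$
For nearest points, let it consist of all the vectors
$$u+\rho e_n,\qquad\rho:=(6-2b-\|u\|^2)^{1/2}.$$
In both cases $1\le\rho\le4$. The vectors with a fixed index $n$ form a compact set, and a sequence with indices tending to infinity has no convergent subsequence. So $S$ is closed and bounded.

At $z=(t,x)$ the expression under the relevant supremum in (13) equals, up to an additive constant,
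$$\langle u,z\rangle+b+\rho x_n=|t|^2-|t-\tau_n|^2+\mu_{n-1}(y)+\langle y^*,x-y\rangle+\rho x_n . \tag{14}$$
Let $|t|\le1$ and $\|x\|\le r$. Taking $y=(x_1,\dots,x_{n-1})$ and letting $\tau_n\to t$ along a subsequence, we see that the supremum of (14) is at least $|t|^2+\lambda(4x)$.

On the other hand, (14) never exceeds $|t|^2-|t-\tau_n|^2+h_n(4x)$. So the supremum is not attained if $|t-\tau_n|^2>h_n(4x)-\lambda(4x)$ for all $n$. By (9), this holds outside a set of area at most $\pi\eta$. □

Finally, we show that at a prescribed point there may be no direction of strong convergence.

**Theorem 6.3.** *There is a closed bounded set $S\subset\ell_2$ such that $\Delta_S$ is Gâteaux differentiable everywhere, $D_G\Delta_S(0)=0$, and for every $w\ne0$*
$$\|D_G\Delta_S(tw)\|=1$$
*for all $t\ne0$ with at most one exception. Consequently, for no $w\ne0$ do the subgradients at $tw$ have a strong cluster point as $t\downarrow0$.*

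*Proof.* Let $\{u_n\}$ be linearly independent and dense in the unit sphere. Choose successively numbers $a_n$ with $0<a_n\le2^{-n}\min\{1,\theta_1,\dots,\theta_{n-1}\}$, where
$$\theta_N:=\min\Big\{\Big\|\sum_{n\le N}a_nc_nu_n\Big\|\ \Big|\ \max_{n\le N}|c_n|=1\Big\}>0 .$$
Suppose that $\{c_n\}$ is bounded and $\sum_na_nc_nu_n=0$. Then $\max_{n\le N}|c_n|\le2^{-N}\sup_n|c_n|$ for every $N$, so all $c_n$ vanish.

On $\mathbb B[0,1]$ put
$$\varphi(y):=\sum_na_n\big(e^{\langle y,u_n\rangle}-1-\langle y,u_n\rangle\big),\qquad T(y):=\sum_na_n\big(e^{\langle y,u_n\rangle}-1\big)u_n .$$
The function $\varphi$ is strictly convex and weakly continuous, and its gradient $T$ is $3$-Lipschitz. For $\|u\|=1$ let
$$\rho(u):=3-\varphi(u)+\langle T(u),u\rangle\ge3,\qquad s(u):=T(u)-\rho(u)u .$$
Let $S$ be the closure of the set of these points $s(u)$. For unit vectors $u,v$ we have
$$\langle-s(u),v\rangle=3-\varphi(u)-\langle T(u),v-u\rangle-\tfrac12\rho(u)\|v-u\|^2\le3-\varphi(v),$$
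with equality for $u=v$. Since the sphere is weakly dense in the ball, it follows that
$$\Delta_S(x)=3+\sup_{\|v\|=1}\{\langle x,v\rangle-\varphi(v)\}=3+\max_{\|v\|\le1}\{\langle x,v\rangle-\varphi(v)\}.$$
By Fenchel duality, $\partial\Delta_S(x)$ consists of the unique maximizer $y$. Thus $\Delta_S$ is Gâteaux differentiable and $D_G\Delta_S(0)=0$. Moreover, $\|y\|<1$ implies $x=T(y)$.

Suppose that $tw=T(y)$ and $t'w=T(y')$ with $t,t'\ne0$, and put $\sigma:=t/t'$. Then $y'\ne0$. By the choice of the numbers $a_n$,
$$e^{\langle y,u\rangle}-1=\sigma\big(e^{\langle y',u\rangle}-1\big)$$
for all $u=u_n$. By weak continuity this holds for all $u\in\mathbb B[0,1]$. Put $u=ry'$ and compare the first two derivatives at $r=0$. We get $\sigma^2=\sigma$, that is, $t=t'$. This proves the assertion on the norms.

The gradients $D_G\Delta_S(tw)$ tend weakly to $0$ as $t\downarrow0$, and they eventually have norm one. So they have no strong cluster point. □

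In this example $T$ is the derivative of $\Delta_S^*$ on the open unit ball, that is, the operator studied in [18]. It is Fréchet differentiable at every point of that ball, and its derivatives are injective and compact. Their ranges are therefore not closed.

## 7. Compactness of subgradients along continuous surfaces

The restriction on the dimension comes from the rigidity of affine subspaces. Recall that $X$ is an Asplund space if and only if every nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter, see [13]. All reflexive spaces have this property.

**Theorem 7.1.** *Let $X$ be an Asplund space, let $f:X\to\mathbb R$ be continuous and convex, and let $K=[0,1]^d$ with $d\in\mathbb N$. For generic $\gamma\in C(K,X)$, every point of $\gamma(K)$ is regular for $f$.*

*Proof.* We may assume that $f$ is $L$-Lipschitz, $L>0$. Call a closed set $A\subset X$ *avoidable* if the open set $\{\gamma\mid\gamma(K)\cap A=\emptyset\}$ is dense. These are the $Z_d$-sets of infinite dimensional topology. Finite unions of avoidable sets are avoidable. By Fact 2.2, we must show that $N:=N_\varepsilon(f)$ is avoidable for each $\varepsilon>0$.

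*Step 1: localization.* Let $Z$ be the closed set of those $z\in N$ which have no open neighbourhood $V$ with $N\cap\operatorname{cl}V$ avoidable. We claim that if $V$ is open and $Z\cap\operatorname{cl}V$ is avoidable, then so is $N\cap\operatorname{cl}V$.

Indeed, let $\gamma$ miss $Z\cap\operatorname{cl}V$. Cover the compact set $\gamma(K)\cap N\cap\operatorname{cl}V$ by finitely many open sets $V_i$ with $N\cap\operatorname{cl}V_i$ avoidable. All maps near $\gamma$ miss the closed set $(N\cap\operatorname{cl}V)\setminus\bigcup_iV_i$, and a dense set of them also miss $N\cap\bigcup_i\operatorname{cl}V_i$. This proves the claim.

Taking $V=X$, we see that it suffices to prove $Z=\emptyset$. Suppose that $Z\ne\emptyset$. By the claim, we reach a contradiction once we find an open set $V$ meeting $Z$ such that $A:=Z\cap\operatorname{cl}V$ is avoidable.

*Step 2: the choice of $V$.* We use the standard minimality argument for weak\* upper semicontinuous mappings. For $z\in N$, let $\Psi(z)$ be the intersection of the weak\* closures of the sets
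$$\partial f(\mathbb B(z,\delta))\setminus(G+\mathbb B[0,\varepsilon]),\qquad\delta>0,\quad G\subset X^*\text{ finite}.$$
By compactness, $\emptyset\ne\Psi(z)\subset\partial f(z)$. The graph of $\Psi$ is norm $\times$ weak\* closed. By Zorn's lemma there is a minimal weak\* compact set $C\subset\mathbb B[0,L]$ meeting $\Psi(z)$ for all $z\in Z$.

Put $\eta:=\varepsilon/(15(d+1))$, and take a nonempty relatively weak\* open set $W\subset C$ of diameter less than $\eta$. The set of $z\in Z$ for which $\Psi(z)$ meets $C\setminus W$ is closed, and by minimality it is not all of $Z$. So there is an open set $V$ meeting $Z$ such that
$$\Psi(z)\cap W\ne\emptyset\qquad\text{for all }z\in A=Z\cap\operatorname{cl}V .$$

*Step 3: the set $A$ is avoidable.* Fix $\gamma$ and $s>0$. Take a partition of unity $\phi_1,\dots,\phi_l$ on $K$ such that at most $d+1$ of the functions are nonzero at any point, and each set $\gamma(\operatorname{supp}\phi_i)$ has diameter at most $s$. We choose vectors $u_i\in\mathbb B[0,1]$ successively.

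If no point of $A$ is within distance $s$ of a point of $\gamma(\operatorname{supp}\phi_i)$, put $u_i:=0$ and $h_i^*:=0$. Otherwise take such a point $z_i\in A$ and some $z_i^*\in\Psi(z_i)\cap W$. Then choose $y_i$, $y_i^*\in\partial f(y_i)$ and $u_i$ so that, with $h_i^*:=y_i^*-z_i^*$:

(a) $\|y_i-z_i\|\le s\min\{1,\eta/(2L)\}$;

(b) $|h_i^*|\le\eta s$ on the compact set $(\gamma(K)-z_i)\cup\{su_j\mid j<i\}$;

(c) $\langle h_i^*,u_i\rangle\ge\varepsilon/2$, and $u_i\in Y:=\bigcap_{j<i}\ker h_j^*$.

Such a choice is possible. By Fact 2.4, the functionals $y^*\in\mathbb B[0,L]$ with $\|(y^*-z_i^*)|_Y\|\le\varepsilon/2$ are covered by finitely many balls of radius $\varepsilon$. By the definition of $\Psi$, the point $z_i^*$ is a weak\* limit of subgradients which lie outside these balls and are taken at points satisfying (a). Finally, bounded weak\* convergence is uniform on compact sets.

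Put $\tilde\gamma:=\gamma+s\sum_j\phi_ju_j$, so that $\|\tilde\gamma-\gamma\|\le s$. Suppose that $z:=\tilde\gamma(t)\in A$ for some $t$. Take $z^*\in\Psi(z)\cap W$ and an index $i$ with $\phi_i(t)\ge1/(d+1)$. The point $z_i$ is defined for this index, and $\|z-y_i\|\le4s$. Monotonicity gives
$$\langle h_i^*,z-y_i\rangle\le\langle z^*-z_i^*,z-y_i\rangle\le4\eta s .$$
On the other hand, (a)–(c) give
$$\langle h_i^*,z-y_i\rangle\ge\frac{\varepsilon s}{2(d+1)}-3\eta s>4\eta s ,$$
a contradiction. Hence $\tilde\gamma$ misses $A$, and $A$ is avoidable. □
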